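\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Combine}{\textsc{Combine}}
\title{Optimal Quantum Prediction with Expert Advice\\ via Nested Random Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction with expert advice is the basic problem of online learning. With $n$ experts and $T$ rounds, the minimax regret is of order $\sqrt{T\log n}$, and a classical learner attaining it must evaluate $\widetilde\Omega(nT)$ losses. Quantum implementations of multiplicative weights improve the dependence on $n$ but worsen the dependence on $T$, with the best known bound being $\Ot(\sqrt n\,T^{5/4})$ queries. In this paper, we give a learner that attains expected regret $O(\sqrt{T\log n})$ on every fixed loss sequence using $\Ot(\sqrt{nT})$ expected quantum queries in total. More generally, we show that every achievable average regret $\epsilon$ has quantum query complexity $\widetilde\Theta(\sqrt n/\epsilon)$, the square root of its classical counterpart. Up to logarithmic factors, predicting online thus costs no more than finding a good expert in hindsight. We also prove that no such guarantee is possible against adaptive adversaries.
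\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{LW94,FS97,CL06}, a learner follows one of $n$ experts in each of $T$ rounds, and seeks to do almost as well as the best single expert. No statistical assumption is made on the losses. The Hedge algorithm attains the minimax regret $O(\sqrt{T\log n})$, but it evaluates every expert in every round. This is the main obstacle to its use when the experts form a large hypothesis class.

A quantum computer can evaluate experts on stored data in superposition. For the \emph{offline} problem, the benefit is well understood: Quantum search and quantum mean estimation together find an expert whose average loss is within $\epsilon$ of the best using $\Ot(\sqrt n/\epsilon)$ queries, compared to about $n/\epsilon^2$ classically. An online learner, however, must keep up with a leader that can change many times, and repeating the search after each change destroys the speedup in $\epsilon$.

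In this paper, we show that the whole online problem can nevertheless be solved for the price of polylogarithmically many offline searches, and that this is optimal up to logarithmic factors; see Section \ref{sec:contrib} and Theorem \ref{thm:main}.

\subsection{Related Work}\label{sec:related}

{\bf Quantum multiplicative weights.} Quantum versions of Hedge were studied by \citet{Reb21}, whose algorithms cost $\sqrt n$ times a polynomial in $T$. The strongest bounds come from work on zero-sum games, where sampling from the Hedge distribution is called dynamic Gibbs sampling. At the optimal learning rate, the sampler of \citet[Lemma 8]{AG19} uses $\Ot(\sqrt n\,T^{3/2})$ queries over $T$ rounds, and that of \citet[Theorem 3]{Bou23} uses $\Ot(\sqrt n\,T^{5/4})$; see also \citep{Gao23}. In terms of the average regret $\epsilon\approx T^{-1/2}$, the latter bound is $\Ot(\sqrt n/\epsilon^{5/2})$. Bouland \emph{et al.}~ask to what extent quantum optimization must trade accuracy against dimension, and whether their sampler can be improved to $\Ot(\sqrt n)$ queries per round. The role of the accuracy in the offline problem of solving a game has recently been studied further in \citep{Sen26,Hei26}.

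For the experts problem, to our knowledge, the query complexity of minimax regret was open between the offline cost $\sqrt{nT}$ and $\min\{\sqrt n\,T^{5/4},nT\}$. Speedups in the accuracy are known for best-arm identification \citep{Wang21} and for stochastic bandits \citep{Wan23}, but these concern a loss distribution that does not change over time.

{\bf Classical prediction with limited resources.} Classically, $\widetilde\Theta(n/\epsilon^2)$ loss evaluations are necessary and sufficient for average regret $\epsilon$, as shown by work on bandits, label-efficient prediction and limited advice \citep{Aue02,CLS05,Sel14}.

Several of our ingredients have classical precedents. \citet{HK16} combine a random sample of experts with a list of past leaders supplied by an optimization oracle. Pools of experts maintained on several time scales underlie the small-memory algorithms of \citet{PZ23} and \citet{PR23}, and trees of intervals are standard in adaptive regret \citep{DGS15}. The observation that few elements beat the best of a random sample is the simplest case of the sampling lemma of \citet{Cla95}. Finally, we use the fact, central to \citep{KV05}, that only the marginal law of each play matters when the losses are fixed in advance.

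\subsection{Contributions}\label{sec:contrib}

Our main result (Theorem \ref{thm:main}) is a learner with expected regret $\epsilon T+O(\sqrt{T\log n})$ that makes $\Ot(\sqrt n/\epsilon)$ queries in expectation. In particular, the minimax regret is attained up to a constant factor with $\Ot(\sqrt{nT})$ queries. When $T\ge n$, this is polylogarithmically many queries per round on average.

The algorithm has two parts. The first is a recursion over nested random pools of experts, in which a search over a window of $w$ rounds is needed only about once every $w$ rounds. The second is a way to run Hedge on $N$ explicitly listed strategies with $\Ot(N/\epsilon)$ queries, by making the estimation error part of the learner's randomization. When $n\ge\epsilon^{-2-\Omega(1)}$, the first part alone gives the same query bound in the worst case, with a regret bound that holds with high probability (Theorem \ref{thm:whp}).

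Theorem \ref{thm:lower} gives the matching lower bound $\Omega(\sqrt n/\epsilon)$. It also shows that an adversary who reacts to the learner's plays can force $\widetilde\Omega(\sqrt{nT}/\epsilon)$ queries when $n\ge15T$. Hence, no method whose guarantee extends to adaptive adversaries can match our bound.

\section{Problem Statement}\label{sec:problem}

Let $n,T\ge2$, and write $[n]=\{1,\dotsc,n\}$. An adversary fixes losses $\ell_t(j)\in[0,1]$ for $t\in[T]$ and $j\in[n]$, each given by a finite binary expansion. In round $t$, the learner may query the losses of \emph{earlier} rounds through the unitary
\begin{equation}
 |s,j,z\rangle\mapsto|s,j,z\oplus\ell_s(j)\rangle\qquad(s<t),
\end{equation}
which acts as the identity for $s\ge t$. It then outputs an expert $j_t\in[n]$. It receives no other feedback, not even its own loss. Writing $L_J(j)=\sum_{t\in J}\ell_t(j)$, the regret is
\begin{equation}
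 \Reg_T=\sum_{t=1}^T\ell_t(j_t)-\min_{j\in[n]}L_{[T]}(j).
\end{equation}
We are interested in the smallest expected total number of queries with which $\bbE[\Reg_T]\le\epsilon T$ can be guaranteed for all losses. Operations other than queries are not counted.

This is the form of access used by \citet{AG19} and \citet{Bou23}. There, $\ell_t(j)=A_{i_t,j}$, the past moves $i_t$ are stored, and the matrix $A$ is queried in superposition. Likewise, in online learning of a finite hypothesis class, a query is one coherent evaluation of a hypothesis on a stored example. Our learner keeps only classical information between rounds, while our lower bounds allow quantum memory.

{\bf Definitions and assumptions.} The adversary above is \emph{oblivious}. An \emph{adaptive} adversary, which appears only in Theorem \ref{thm:lower}, may choose $\ell_t$ as a function of $j_1,\dotsc,j_{t-1}$.

A \emph{strategy} on an interval $I$ of rounds is a sequence of experts, one for each round of $I$, each known at the start of its round. The past losses of a strategy can be queried in superposition at a cost of $O(1)$ queries. A \emph{prefix} of $I$ is a possibly empty initial segment of $I$.

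The notation $\Ot(\cdot)$ hides powers of $\log(nT)$. All subroutines use the failure probability $\xi=(nT)^{-C_0}$, where $C_0$ is a sufficiently large constant. For the upper bounds, we make two harmless assumptions:
\begin{itemize}
\item $T$ is a power of two. Otherwise, we append rounds with zero loss and adjust $\epsilon$ by a factor of two.
\item $1\le\epsilon T\le T$. A smaller additive term $\epsilon T$ is dominated by $\sqrt{T\log n}$.
\end{itemize}

\section{Overview of the Algorithm}\label{sec:overview}

Suppose that we already know how to compete with a random pool containing a $1/k$ fraction of the experts. Split an interval into two halves. At the midpoint, only $\Ot(k)$ experts have beaten the entire pool on the first half, and quantum search can list those that did so by a margin. Now consider any expert $j$. If $j$ is not listed, then the pool was essentially as good as $j$ on the first half. If $j$ is listed, then we can compete with $j$ on the second half by hedging over the short list. In either case, only \emph{one} half remains to be handled recursively. We do not know in advance which one, so we hedge between the two possibilities.

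The pool itself is handled in the same way, using a smaller pool. Each such step amplifies two kinds of error. Estimation errors grow by a factor of about $\log T$, but a smaller pool is cheaper to search, so we can afford to search it more accurately. The statistical error $\sqrt T$ cannot be reduced by further queries. To control it, we shrink the pools fast enough that there are only $O(\log\log n)$ of them, and we split each interval into more than two blocks.

{\bf Pools.} Fix a constant $\gamma\in(0,1/2]$, on which hidden constants and exponents may depend; $\gamma=1/2$ suffices for the main theorem. Define
\begin{equation}
 B=5\log_2(nT),\qquad \beta_0=0,\qquad \beta_{i+1}=(1+\gamma)\beta_i+4,\qquad n_i=\lceil nB^{-\beta_i}\rceil .
\end{equation}
Let $m\ge1$ be the first index with $n_m=1$, and note that $m=O(\log\log(4n))$. We order the experts uniformly at random, and let the pool $P_i$ consist of the first $n_i$ of them. Thus, $[n]=P_0\supseteq\dotsb\supseteq P_m$. For $i<m$, the tolerance and the list size are
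\begin{equation}
 h_i=\epsilon T B^{-i-1},\qquad r_i=\min\Big\{n_i,\Big\lceil\frac{n_i}{n_{i+1}}\ln\frac1\xi\Big\rceil\Big\}.
\end{equation}
Since $nB^{-\beta_i}>1$ for $i<m$, and $\ln(1/\xi)=O(B)$, we have for $i<m$ that
\begin{equation}\label{eq:sizes}
 \beta_i\ge4i,\qquad n_i\le2nB^{-\beta_i},\qquad r_i=O\big(B^{\gamma\beta_i+5}\big).
\end{equation}

{\bf Intervals.} Let $K$ be the power of two in $[4m^2,8m^2)$. We form a tree of intervals with root $[T]$, in which a node $I$ with $|I|\ge2$ is split into $\min\{K,|I|\}$ consecutive blocks of equal length.

For every $i\in\{0,\dotsc,m\}$ and every node $I$, we run \emph{one} copy of the learner $\calA(i,I)$ in Algorithm \ref{alg:pools}, whose task is to compete with $P_i$ on $I$. Its recommendations are shared by all learners that refer to it. The experts actually played are those recommended by $\calA(0,[T])$.

\begin{algorithm}[t]
\DontPrintSemicolon
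\KwData{Pool index $i$; node $I$ of the tree}
\KwResult{A strategy on $I$}
\eIf{$i=m$ or $|I|\le\max\{1,h_i\}$}{
 Recommend the single member of $P_m$ throughout (the \emph{trivial} case)\;
}{
 Let $I_1,\dotsc,I_k$ be the blocks of $I$, and let $J_b=I_1\cup\dotsb\cup I_b$, with $J_0=\emptyset$\;
 At the end of each block $b<k$:\;
 \quad $\cdot$ Compute a list $\Lambda_b$ by Lemma \ref{lem:list}, with $(P,P',J,h,r)=(P_i,P_{i+1},J_b,h_i,r_i)$\;
 \quad $\cdot$ If necessary, add one expert or truncate the list so that $1\le|\Lambda_b|\le r_i$\;
 \quad $\cdot$ Start $\calC_b$, a copy of \Combine{} on $I\setminus J_b$ over the experts in $\Lambda_b$, with tolerance $h_i$\;
 For $b\in[k]$, let $S_b$ be the strategy that follows $\calA(i+1,I)$ on $J_{b-1}$, then $\calA(i,I_b)$ on $I_b$, and then $\calC_b$ on $I\setminus J_b$\;
 Throughout $I$, follow a copy of \Combine{} over $S_1,\dotsc,S_k$ with tolerance $h_i$\;
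}
\caption{The learner $\calA(i,I)$.\label{alg:pools}}
\end{algorithm}

{\bf Hedging over a short list.} It remains to describe \Combine{} (Algorithm \ref{alg:combine}). Even with two experts, a classical learner needs order $\epsilon^{-2}$ queries, so a quantum method is needed here too. We follow the perturbed leader, with each cumulative loss assembled from estimates over dyadic intervals. For integers $a,u\ge0$, let
\begin{equation}
 D_{a,u}=\begin{cases}\{(u-1)2^a+1,\dotsc,u2^a\}&\text{if $u$ is odd},\\ \emptyset&\text{if $u$ is even}.\end{cases}
\end{equation}
By the binary expansion of $t$, the sets $D_{a,\lfloor t/2^a\rfloor}$, $a\ge0$, partition $\{1,\dotsc,t\}$. We add their contributions from the longest to the shortest, and stop once the leader is certain. Here, $\gap(X)$ denotes the difference between the two smallest entries of a vector $X$, and is infinite if $X$ has one entry. Every copy of \Combine{} uses its own independent randomness.

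\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{An interval, with rounds renumbered $1,\dotsc,w$; $N$ strategies; tolerance $h$}
\KwResult{A strategy on the interval}
Set $\kappa=2+\ln N$, $\ \sigma=\sqrt{w/\kappa}+h/\kappa$, $\ A=\lfloor\log_2w\rfloor$, and $s_a=\min\{2^a,\sigma/(A+1)\}$\;
Draw $G\in\mathbb{R}^N$ with independent standard Gumbel entries\;
Let $Y_{a,u}\in\mathbb{R}^N$ denote estimates of the strategies' total losses on $D_{a,u}$, obtained independently from Lemma \ref{lem:est} with length $2^a$ and accuracy $s_a$. If $u$ is even, the estimator is run on $2^a$ zeros. Each $Y_{a,u}$ is computed when first needed, and then stored\;
\For{$t=0,\dotsc,w-1$}{
 $\cdot$ Set $a=A+1$ and $X=-\sigma G$\;
 $\cdot$ While $a>0$ and $\gap(X)\le2^{a+2}$: decrease $a$ by one, and add $Y_{a,\lfloor t/2^a\rfloor}$ to $X$\;
 $\cdot$ In round $t+1$, follow the strategy with the smallest entry of $X$\;
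}
\caption{\Combine.\label{alg:combine}}
\end{algorithm}

\section{Analysis and Query Complexity}\label{sec:analysis}

We first collect the required tools, then analyze the two algorithms in turn, and finally count the queries.

\subsection{Preliminary Results}

\subsubsection{Regret Guarantee for Hedge}

\begin{lemma}[\citealp{FS97,CL06}]\label{lem:hedge}
Let $x_1,\dotsc,x_\tau\in[0,1]^N$, let $\sigma>0$, and let $\pi$ be a positive probability vector. If $p_t(v)\propto\pi(v)\exp\big(-\frac1\sigma\sum_{s<t}x_s(v)\big)$, then for every $v\in[N]$,
\begin{equation}
 \sum_{t\le\tau}p_t\cdot x_t\le\sum_{t\le\tau}x_t(v)+\sigma\ln\frac1{\pi(v)}+\frac{\tau}{8\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
Let $W_t=\sum_v\pi(v)\exp(-\frac1\sigma\sum_{s\le t}x_s(v))$. Hoeffding's lemma gives $\ln(W_t/W_{t-1})\le-p_t\cdot x_t/\sigma+1/(8\sigma^2)$. Sum over $t$, and bound $W_\tau$ from below by its $v$-th term.
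\end{proof}

\subsubsection{Estimation with Input-Independent Error}

An estimator whose error is merely small could be biased against the learner in every round. We therefore need an error whose law does not depend on the losses.

\begin{lemma}\label{lem:est}
For every length $w\ge1$ and accuracy $s\in(0,w]$, there is a distribution $\calD_{w,s}$ on $[-s,s]$ with the following property. Given query access to any $x\in[0,1]^w$, one can use $\frac ws\,\mathrm{polylog}\big(\frac{w}{s\xi}\big)$ queries to output a number whose law is within total variation distance $\xi$ of that of $\sum_tx_t+Z$, where $Z\sim\calD_{w,s}$.
\end{lemma}
\begin{proof}
We encode the mean of $x$ as a phase \citep{GAW19}, and apply phase estimation with a uniformly random offset, a device used in \citep{LdW22,ACGN23}. See Appendix \ref{app:est}.
\end{proof}

\subsubsection{Listing the Experts that Beat a Pool}

\begin{lemma}\label{lem:list}
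Let $\emptyset\ne P'\subseteq P\subseteq[n]$, let $J$ be an interval of past rounds, and let $h>0$ and $1\le r\le|P|$. Write $\mu=\min_{j\in P'}L_J(j)$. There is an algorithm that makes $\Ot\big(\sqrt{|P|r}\,(1+|J|/h)\big)$ queries and outputs a set $\Lambda\subseteq P$. If at most $r$ members of $P$ have $L_J(j)<\mu$, then with probability at least $1-\xi$,
\begin{equation}
 \{j\in P:L_J(j)<\mu-h\}\subseteq\Lambda\subseteq\{j\in P:L_J(j)<\mu\}.
\end{equation}
\end{lemma}
\begin{proof}
We estimate $\mu$ by quantum minimum finding, and collect the experts below it by amplitude amplification. See Appendix \ref{app:list}.
\end{proof}

We call a list $\Lambda_b$ of $\calA(i,I)$ \emph{valid} if
\begin{equation}\label{eq:valid}
 \min_{j'\in P_{i+1}}L_{J_b}(j')\le L_{J_b}(j)+h_i\qquad\text{for all }j\in P_i\setminus\Lambda_b .
\end{equation}

\begin{lemma}\label{lem:valid}
Each list is valid with probability at least $1-2\xi$.
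\end{lemma}
\begin{proof}
It suffices to show that the hypothesis of Lemma \ref{lem:list} fails with probability at most $\xi$. It cannot fail if $r_i=n_i$. Otherwise, condition on $P_i$, and rank its members by their loss on $J_b$, breaking ties by index. The losses are fixed in advance, so $P_{i+1}$ is a uniformly random subset of this ranked set. If more than $r_i$ members of $P_i$ are strictly better than all of $P_{i+1}$, then $P_{i+1}$ misses the first $r_i$ ranks. This has probability at most $(1-r_i/n_i)^{n_{i+1}}\le\xi$.
\end{proof}

{\bf Failure events.} By \eqref{eq:sizes}, every tolerance satisfies $h_i\ge1/(Bn^{1/4})$. The number of lists, and the number of estimates that could ever be requested, are bounded by a fixed polynomial in $nT$. So is their total worst-case cost, up to powers of $\log(1/\xi)$. We couple each estimate with one having exactly the law described in Lemma \ref{lem:est}. For large $C_0$, the event that some coupling fails or some list is invalid contributes at most one to the expected regret and to the expected number of queries. From now on, we therefore take the estimates to have exactly this law, and the lists to be valid.

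\subsection{Bounding the Expected Regret}

\begin{lemma}\label{lem:combine}
Fix $N$ strategies on an interval of length $w$. On every prefix, the expected loss of \Combine{} with tolerance $h$ exceeds the loss of each strategy by at most
\begin{equation}
 2\sqrt{w(2+\ln N)}+h .
\end{equation}
The expected number of queries is $\Ot(Nw/h)$.
\end{lemma}
\begin{proof}
We regard all of the vectors $Y_{a,u}$ as drawn, independently of one another and of $G$, whether or not the algorithm computes them. For $0\le a\le A+1$, define
\begin{equation}
 X_t^{(a)}=-\sigma G+\sum_{a'=a}^{A}Y_{a',\lfloor t/2^{a'}\rfloor}.
\end{equation}
Since $\|Y_{a',u}\|_\infty\le2^{a'+1}$, we have $\|X_t^{(0)}-X_t^{(a)}\|_\infty<2^{a+1}$. If $\gap(X_t^{(a)})>2^{a+2}$, the two vectors therefore have the same minimizer. Hence, the algorithm always follows the minimizer of $X_t^{(0)}$ in round $t+1$.

We use the Gumbel-max identity: For fixed $y\in\mathbb{R}^N$, the minimizer of $y-\sigma G$ equals $v$ with probability $p(v)\propto e^{-y(v)/\sigma}$.

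\emph{Regret.} We can write $X_t^{(0)}=V_t+Z_t-\sigma G$, where $V_t$ is the vector of true cumulative losses after $t$ rounds. Each entry of $Z_t$ is a sum of one independent draw from each of $\calD_{2^a,s_a}$, $0\le a\le A$. Thus, $\|Z_t\|_\infty\le\sigma$, and the law of $Z_t$ is the same for all $t$. (This is the purpose of running the estimator on zeros when $u$ is even.)

By linearity of expectation, the expected loss on a prefix is unchanged if every $Z_t$ is replaced by a single vector $Z$ with this law. Given $Z$, the resulting play in each round has the Hedge distribution with prior $\pi(v)\propto e^{-Z(v)/\sigma}$, and $\pi(v)\ge e^{-2}/N$. Lemma \ref{lem:hedge} bounds the regret by
\begin{equation}
 \sigma\kappa+\frac{w}{8\sigma}\le\sqrt{w\kappa}+h+\frac{\sqrt{w\kappa}}8 .
\end{equation}

\emph{Queries.} For fixed $y$ and $x\ge0$, coordinate $v$ of $y-\sigma G$ is smallest by a margin of more than $x$ exactly when it remains smallest after $x$ is added to $y(v)$. Hence,
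\begin{equation}\label{eq:gap}
 \bbP\big(\gap(y-\sigma G)>x\big)=\sum_v\frac{p(v)e^{-x/\sigma}}{p(v)e^{-x/\sigma}+1-p(v)}\ge e^{-x/\sigma}\ge1-\frac x\sigma .
\end{equation}
The vector $X_t^{(a+1)}$ is the same for all $t$ with $\lfloor t/2^a\rfloor=u$, and $Y_{a,u}$ is computed only if this vector has gap at most $2^{a+3}$. Conditioning on all of the estimates and applying \eqref{eq:gap}, this has probability at most $\min\{1,8\cdot2^a/\sigma\}$.

Computing $Y_{a,u}$ costs $\Ot(N2^a/s_a)=\Ot(N\max\{1,2^a/\sigma\})$ queries, so its expected cost is $\Ot(N2^a/\sigma)$. There are at most $2w/2^a$ values of $u$ for each of the $A+1$ values of $a$. The total is $\Ot(Nw/\sigma)$, and $\sigma\ge h/\kappa$.
\end{proof}

The pools and lists do not depend on any copy of \Combine{}, and we now condition on them. For each $i$ and each node $I$, define
\begin{equation}
 R(i,I)=\max_{J\text{ prefix of }I}\ \max_{j\in P_i}\Big(\bbE\big[\text{loss of $\calA(i,I)$ on $J$}\big]-L_J(j)\Big).
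\end{equation}
The empty prefix shows that $R(i,I)\ge0$. The following lemma makes precise the claim that only one block needs to be handled recursively.

\begin{lemma}\label{lem:rec}
Let $\alpha_i=2\sqrt{2+\ln r_i}+2\sqrt{2+\ln K}$. If $\calA(i,I)$ is non-trivial, then
\begin{equation}\label{eq:rec}
 R(i,I)\le R(i+1,I)+\max_bR(i,I_b)+\alpha_i\sqrt{|I|}+3h_i .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j\in P_i$ and a non-empty prefix $J$, whose last round lies in block $c$. Let $b$ be the smallest index less than $c$ such that $j\in\Lambda_b$, and let $b=c$ if there is no such index. Under our conditioning, $b$ is deterministic. We compare the expected loss of $S_b$ with the loss of $j$ on three parts of $J$:
\begin{itemize}
\item On $J_{b-1}$, it follows $\calA(i+1,I)$. If $b>1$, then $j\notin\Lambda_{b-1}$, so \eqref{eq:valid} provides a member of $P_{i+1}$ whose loss on $J_{b-1}$ is at most $L_{J_{b-1}}(j)+h_i$. The excess is therefore at most $R(i+1,I)+h_i$.
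\item On $J\cap I_b$, which is a prefix of $I_b$, it follows $\calA(i,I_b)$. The excess is at most $R(i,I_b)$.
\item On $J\setminus J_b$, it follows $\calC_b$. This part is empty unless $b<c$, in which case $j\in\Lambda_b$. By Lemma \ref{lem:combine}, the excess is at most $2\sqrt{|I|(2+\ln r_i)}+h_i$.
\end{itemize}
The strategies $S_1,\dotsc,S_k$ involve only the $\calC_b$ and learners with a larger pool index or a shorter interval. They are therefore independent of the randomness of the copy of \Combine{} that chooses among them. Applying Lemma \ref{lem:combine} conditionally on these strategies, the expected loss of $\calA(i,I)$ on $J$ exceeds that of $S_b$ by at most $2\sqrt{|I|(2+\ln K)}+h_i$. Adding the four bounds gives \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lem:regret}
We have
\begin{equation}\label{eq:regret}
 R(0,[T])\le\epsilon T+2\sqrt T\sum_{i<m}(\alpha_i+1),
\end{equation}
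and moreover, $\sum_{i<m}(\alpha_i+1)=O(\sqrt{\log n})$.
\end{lemma}
\begin{proof}
Let $c_m=0$ and $c_i=(c_{i+1}+\alpha_i+1)/(1-K^{-1/2})$. We show by downward induction on $i$ that every node $I$ satisfies
\begin{equation}\label{eq:ind}
 R(i,I)\le c_i\sqrt{|I|}+\epsilon TB^{-i}.
\end{equation}
For $i=m$, the left-hand side is zero. For $i<m$, the induction hypothesis reads $R(i+1,I)\le c_{i+1}\sqrt{|I|}+h_i$. In the non-trivial case, \eqref{eq:rec} then gives
\begin{equation}
 R(i,I)\le\max_bR(i,I_b)+(c_{i+1}+\alpha_i)\sqrt{|I|}+4h_i .
\end{equation}
We apply this repeatedly, moving to a maximizing block each time, until the learner is trivial. There are at most $\log_2T$ steps, taken at nodes of lengths $|I|,|I|/K,|I|/K^2,\dotsc$. The regret at the final node is at most its length, and hence at most $1+h_i$. It follows that
\begin{equation}
 R(i,I)\le\frac{c_{i+1}+\alpha_i}{1-K^{-1/2}}\sqrt{|I|}+1+(4\log_2T+1)h_i\le c_i\sqrt{|I|}+Bh_i,
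\end{equation}
which is \eqref{eq:ind}. Since $K\ge4m^2$, we have $(1-K^{-1/2})^m\ge1/2$. Thus, $c_0\le2\sum_{i<m}(\alpha_i+1)$, which proves \eqref{eq:regret}.

For the second claim, we have $r_0\le n$. For $1\le i<m$, the bounds in \eqref{eq:sizes} give $2+\ln r_i=O(\beta_i\ln B)$, and
\begin{equation}
 \beta_i\ln B\le(1+\gamma)^{-(m-1-i)}\beta_{m-1}\ln B\le(1+\gamma)^{-(m-1-i)}\ln n .
\end{equation}
Summing the geometric series yields $\sum_{i<m}\sqrt{2+\ln r_i}=O(\sqrt{\log n})$. The remaining terms total $O(m\sqrt{\log K})$, which is also $O(\sqrt{\log n})$ because $m=O(\log\log(4n))$ and $K<8m^2$.
\end{proof}

\subsection{Query Complexity and Optimality}

{\bf Counting the queries.} Trivial learners make no queries. A non-trivial learner $\calA(i,I)$ computes fewer than $K$ lists. It also runs fewer than $K$ copies of \Combine{} over at most $r_i$ strategies, and one copy over at most $K$ strategies. We have $|I|>h_i$, $K=\Ot(1)$, and $r_i\le\sqrt{n_ir_i}$. By Lemmas \ref{lem:list} and \ref{lem:combine}, its own expected cost is therefore
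\begin{equation}
 \Ot\big(\sqrt{n_ir_i}\,|I|/h_i\big).
\end{equation}
From \eqref{eq:sizes} and $\gamma\le1/2$, we obtain
\begin{equation}
 \sqrt{n_ir_i}=O\big(\sqrt n\,B^{5/2-\beta_i/4}\big)=O\big(\sqrt n\,B^{5/2-i}\big).
\end{equation}
The factor $B^{-i}$ cancels the one in $h_i=\epsilon TB^{-i-1}$. The cost of $\calA(i,I)$ is thus $\Ot\big(\frac{\sqrt n}{\epsilon}\cdot\frac{|I|}T\big)$, uniformly in $i$. The nodes at each depth of the tree partition $[T]$, so summing over the $O(\log T)$ depths and the $m$ pools gives $\Ot(\sqrt n/\epsilon)$. Together with Lemma \ref{lem:regret}, this proves our main result.

\begin{theorem}\label{thm:main}
For all $n,T\ge2$ and $\epsilon\in(0,1]$, there is a quantum learner that, on every fixed loss sequence, satisfies
\begin{equation}
 \bbE[\Reg_T]\le\epsilon T+O\big(\sqrt{T\log n}\big)
\end{equation}
and makes $\Ot(\sqrt n/\epsilon)$ queries in expectation. In particular, expected regret $O(\sqrt{T\log n})$ is attained with $\Ot(\sqrt{nT})$ expected queries.
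\end{theorem}

This improves on the $\Ot(\sqrt n\,T^{5/4})$ bound obtained from \citep{Bou23} by a factor of $T^{3/4}$. It is also smaller, by a factor of $\sqrt T$, than the cost of performing a single Grover search in each round.

For long horizons, the hidden powers of $\log T$ can be replaced by powers of $\log(n/\epsilon)$. To do so, split the rounds into $T'=\lceil\epsilon^{-2}\log_2(2n)\rceil\le T$ equal batches, padding with zero losses if needed. Represent each batch by one uniformly random round, run the learner on these $T'$ rounds, and repeat each of its plays throughout the corresponding batch. Each play is independent of its batch's representative, so the expected regret is $O(\epsilon T)$.

{\bf A high-probability version.} The analysis of \Combine{} controls only expectations. When there are many experts, it can be replaced by a classical forecaster at no extra cost, as shown in Appendix \ref{app:whp}.

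\begin{theorem}\label{thm:whp}
For every constant $\gamma\in(0,1/2]$, there is a quantum learner that always makes $\Ot(\sqrt n/\epsilon+n^{2\gamma}/\epsilon^2)$ queries and, on every fixed loss sequence, satisfies $\Reg_T\le\epsilon T+\Ot(\sqrt T)$ with probability at least $1-1/(nT)$. If $n\ge\epsilon^{-2-c}$ for a constant $c>0$, then $\gamma$ can be chosen so that the number of queries is $\Ot(\sqrt n/\epsilon)$.
\end{theorem}

{\bf Lower bounds.} The following result is proved in Appendix \ref{app:lower}. Its first two parts adapt the standard hard instance for best-arm identification \citep{Wang21,Aue02} to our setting.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/16$. Suppose that a learner has expected regret at most $\epsilon T$, and makes at most $Q$ queries in expectation, against every oblivious adversary.
\begin{enumerate}
\item We have $Q=\Omega(\sqrt n/\epsilon)$.
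\item If the learner is classical, then $Q=\Omega(n/\epsilon^2)$.
\item If both guarantees also hold against every adaptive adversary, and if $n\ge15T$ and $\epsilon\ge T^{-1/2}$, then $Q=\Omega\big(\sqrt{nT}/(\epsilon\log n)\big)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} show that the quantum query complexity of expected regret $\epsilon T$ is $\widetilde\Theta(\sqrt n/\epsilon)$ whenever $C\sqrt{(\log n)/T}\le\epsilon\le1/16$, for an absolute constant $C$. Up to the value of $C$, the lower end of this range is the minimax average regret with unlimited queries.

\section{Conclusion}

We have determined, up to logarithmic factors, the quantum query complexity of prediction with expert advice against an oblivious adversary. The speedup over classical learners is quadratic in both the number of experts and the accuracy, and it costs only a constant factor in the regret.

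Several questions remain. We have made no attempt to optimize the logarithmic factors in the number of queries. Theorem \ref{thm:whp} leaves open the cost of high-probability regret bounds when $n$ is small compared to $\epsilon^{-2}$. Finally, our estimates query many past rounds in superposition, and it would be interesting to know whether any speedup survives when only the most recent round is accessible.

\begin{thebibliography}{99}\small

\bibitem[Ambainis(2002)]{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64(4), 2002.

\bibitem[van Apeldoorn et~al.(2023)]{ACGN23} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.

\bibitem[van Apeldoorn and Gily\'en(2019)]{AG19} J.~van Apeldoorn and A.~Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.

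\bibitem[arXiv:2612.39580(2026)]{Hei26} Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580, 2026.

\bibitem[Auer et~al.(2002)]{Aue02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.

\bibitem[Bouland et~al.(2023)]{Bou23} A.~Bouland, Y.~Getachew, Y.~Jin, A.~Sidford, and K.~Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. In \emph{ICML}, 2023. arXiv:2301.03763.

\bibitem[Brassard et~al.(2002)]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305, 2002.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2005)]{CLS05} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 51(6), 2005.

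\bibitem[Chen and de~Wolf(2023)]{CdW23} Y.~Chen and R.~de~Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. In \emph{ICALP}, 2023. arXiv:2110.13086.

\bibitem[Clarkson(1995)]{Cla95} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.

\bibitem[Daniely et~al.(2015)]{DGS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[Freund and Schapire(1997)]{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

\bibitem[Gao et~al.(2023)]{Gao23} M.~Gao, Z.~Ji, T.~Li, and Q.~Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. In \emph{NeurIPS}, 2023.

\bibitem[Gily\'en et~al.(2019)]{GAW19} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In \emph{SODA}, 2019.

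\bibitem[Hazan and Koren(2016)]{HK16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Kalai and Vempala(2005)]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.

\bibitem[Linden and de~Wolf(2022)]{LdW22} N.~Linden and R.~de~Wolf. Average-case verification of the quantum Fourier transform enables worst-case phase estimation. \emph{Quantum}, 6, 2022.

\bibitem[Littlestone and Warmuth(1994)]{LW94} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108(2), 1994.

\bibitem[Peng and Rubinstein(2023)]{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023.

\bibitem[Peng and Zhang(2023)]{PZ23} B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023.

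\bibitem[Rebentrost et~al.(2021)]{Reb21} P.~Rebentrost, Y.~Hamoudi, M.~Ray, X.~Wang, S.~Yang, and M.~Santha. Quantum algorithms for hedging and the learning of Ising models. \emph{Phys. Rev. A}, 103, 2021. arXiv:2002.06003.

\bibitem[Seldin et~al.(2014)]{Sel14} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.

\bibitem[Senge(2026)]{Sen26} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.31.2, 2026.

\bibitem[Wan et~al.(2023)]{Wan23} Z.~Wan, Z.~Zhang, T.~Li, J.~Zhang, and X.~Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In \emph{AAAI}, 2023.

\bibitem[Wang et~al.(2021)]{Wang21} D.~Wang, X.~You, T.~Li, and A.~Childs. Quantum exploration algorithms for multi-armed bandits. In \emph{AAAI}, 2021.

\end{thebibliography}

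\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:est} (Estimation with Input-Independent Error)}\label{app:est}

We use two known results.
\begin{itemize}
\item \emph{Probabilities to phases} \citep{GAW19}. Suppose that a unitary, on input $|y\rangle$, prepares a state whose flag qubit is $1$ with probability $p(y)$. Then the map $|y\rangle\mapsto e^{\mathrm{i}p(y)}|y\rangle$ can be implemented to error $\xi'$ with $O(\log(1/\xi'))$ uses of the unitary and its inverse.
\item \emph{Phase estimation} \citep{BHMT02}. With $O(M)$ controlled applications of a phase $e^{\mathrm{i}\psi}$, one obtains an estimate whose law depends only on $M$ and on $\psi$ modulo $2\pi$. It is within circular distance $2\pi/M$ of $\psi$ with probability at least $8/\pi^2$.
\end{itemize}

Let $\varphi=\frac1w\sum_tx_t\in[0,1]$. A uniform superposition over $t$, followed by a rotation controlled on $x_t$ and on a bit $y$, sets a flag with probability $y\varphi$ using $O(1)$ queries. The first result thus provides the controlled phase $e^{\mathrm{i}\varphi}$. Suppose for now that it is exact.

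Let $M=\lceil6\pi w/s\rceil$. One \emph{trial} draws $\theta$ uniformly from $[0,2\pi)$, estimates the phase $\varphi+\theta$, and subtracts $\theta$ from the result. Since $\varphi+\theta$ is uniform modulo $2\pi$, the error of a trial, taken in $(-\pi,\pi]$, has a law that does not depend on $\varphi$. Call a trial \emph{accurate} if its error is at most $2\pi/M$ in absolute value.

We perform $O(\log(1/\xi))$ independent trials. We select the first result that lies within circular distance $4\pi/M$ of more than half of all the results, or the first result if none does. This rule depends only on the errors, so the selected error also has a law that does not depend on $\varphi$.

Let $E$ be the event that more than half of the trials are accurate. It too depends only on the errors, and $\bbP(E)\ge1-\xi/2$ by Hoeffding's inequality. On $E$, every accurate result qualifies for selection, and every qualifying result is within $4\pi/M$ of an accurate one. The selected error is then at most $6\pi/M\le s/w\le1$ in absolute value. Since $[-1,2]\subset(-\pi,\pi]$, the representative of the selected result in $(-\pi,\pi]$ equals $\varphi$ plus this error. We output $w$ times this representative.

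Let $\calD_{w,s}$ be the law of $w$ times the selected error, conditioned on $E$. The output is within total variation distance $\xi/2$ of the required law. Finally, the controlled phase is used $O(M\log(1/\xi))$ times. Implementing it to error $\xi'$, for a small constant multiple $\xi'$ of $\xi/(M\log(1/\xi))$, adds at most $\xi/2$ to the distance and gives the stated number of queries. \qed

\section{Proof of Lemma \ref{lem:list} (Listing the Experts that Beat a Pool)}\label{app:list}

Let $\xi'=(\xi/n)^{C}$ for a large constant $C$. Amplitude estimation \citep{BHMT02}, followed by taking a median, gives a unitary procedure that estimates $L_J(j)$ on input $j$. It has error at most $h/12$ with probability at least $1-\xi'$, and makes $\Ot(1+|J|/h)$ queries. We count calls to this procedure.

We also use approximate minimum finding \citep[Theorem 2.4]{CdW23}. Suppose that a unitary estimates each of $d$ values to within $\eta$ with failure probability $\delta_2$. Then $O(\sqrt d\log(1/\delta_1))$ calls to it and its inverse find an index whose value is within $2\eta$ of the minimum, except with probability $\delta_1+O(\sqrt{d\delta_2}\log(1/\delta_1))$.

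Applying this to $P'$ and estimating the loss of the returned expert, we obtain $\hat\mu$ with $|\hat\mu-\mu|\le h/4$, except with probability $\xi/3$. This takes $\Ot(\sqrt{|P|})$ calls.

Say that $j$ \emph{passes} if its estimated loss is less than $\hat\mu-h/2$, and let $q_j$ be the probability of this. If $L_J(j)<\mu-h$, then $q_j\ge1-\xi'$, and we call $j$ \emph{required}. If $L_J(j)\ge\mu$, then $q_j\le\xi'$, and we call $j$ \emph{forbidden}. By hypothesis, the test applied to a uniform superposition over $P$ passes with probability
\begin{equation}
 \sin^2\theta=\frac1{|P|}\sum_{j\in P}q_j\le\frac{2r}{|P|},\qquad\theta\in[0,\pi/2].
\end{equation}
If $\theta=0$, then nothing is required and nothing will be output, so assume that $\theta>0$. Let $g$ be the largest odd integer not exceeding $\max\{1,\sqrt{|P|/(2r)}\}$. Then $g=\Theta(\sqrt{|P|/r})$, and $g\theta\le\pi/2$ because $\theta\le\frac\pi2\sin\theta$. After $(g-1)/2$ steps of amplitude amplification, a measurement returns $j$ together with a pass with probability
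\begin{equation}
 \frac{q_j}{|P|}\cdot\frac{\sin^2(g\theta)}{\sin^2\theta}\in\Big[\frac4{\pi^2}\cdot\frac{g^2q_j}{|P|},\ \frac{g^2q_j}{|P|}\Big].
\end{equation}
This is $\Omega(1/r)$ for a required expert, and at most $\xi'$ for a forbidden one.

We repeat this experiment $O(r\log(n/\xi))$ times, and let $\Lambda$ be the set of experts returned with a pass. By union bounds, a required expert is missed with probability at most $\xi/3$, and a forbidden expert is included with probability at most $\xi/3$. The number of calls is $\Ot(rg)=\Ot(\sqrt{|P|r})$, whether or not the hypothesis holds. \qed

\section{Proof of Theorem \ref{thm:whp} (High-Probability Regret)}\label{app:whp}

We use the label-efficient forecaster of \citet{CLS05}; see also \citep[Chapter 6]{CL06}. Given $N$ strategies, a horizon $w$ and a budget $1\le q\le w$, it inspects the losses of randomly chosen rounds. With probability at least $1-\xi$, it inspects at most $q$ rounds and has regret at most $8w\sqrt{\ln(4N/\xi)/q}$ on every prefix. We stop its inspections once the budget is exhausted, which does not affect this guarantee.

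In Algorithm \ref{alg:pools}, we replace each copy of \Combine{} having tolerance $h$ by this forecaster, with
\begin{equation}
 q=\min\big\{w,\ \lceil64(w/h)^2\ln(4N/\xi)\rceil\big\}.
\end{equation}
It makes $O(Nq)$ queries, and its regret bound is at most $h+8\sqrt{w\ln(4N/\xi)}$.

For large $C_0$, with probability at least $1-1/(nT)$, all lists are valid and all forecasters satisfy their bounds. On this event, the proofs of Lemma \ref{lem:rec} and of \eqref{eq:regret} apply to the realized losses, with $\alpha_i=O(\sqrt{\log(nT)})$. Hence,
\begin{equation}
 \Reg_T\le\epsilon T+O\big(m\sqrt{T\log(nT)}\big).
\end{equation}

The lists cost $\Ot(\sqrt n/\epsilon)$ queries as before, and this bound holds in the worst case. The forecasters of a non-trivial $\calA(i,I)$ cost $\Ot(r_i|I|^2/h_i^2)$. Summing over the nodes $I$ gives $\Ot(r_iB^{2i}/\epsilon^2)$. For $i<m$, we have $B^{\beta_i}<n$, so \eqref{eq:sizes} gives $r_i=\Ot(n^\gamma)$. Since $\beta_i$ grows exponentially, we also have $2i\le\gamma\beta_i+O(1)$, and hence $B^{2i}=\Ot(n^\gamma)$. The forecasters thus cost $\Ot(n^{2\gamma}/\epsilon^2)$ in total.

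For the last claim, choose $\gamma$ such that $\frac12-2\gamma\ge\frac1{2+c}$. \qed

\section{Proof of Theorem \ref{thm:lower} (Lower Bounds)}\label{app:lower}

We use the following form of the adversary bound.

\begin{lemma}[\citealp{Amb02}]\label{lem:adv}
Let $\mathcal X$ and $\mathcal Y$ be disjoint non-empty sets of bit strings. Suppose that each string in $\mathcal X$ is at Hamming distance one from at least $a$ strings in $\mathcal Y$, and each string in $\mathcal Y$ from at least $b$ strings in $\mathcal X$. Then distinguishing $\mathcal X$ from $\mathcal Y$ with bounded error requires $\Omega(\sqrt{ab})$ quantum queries.
\end{lemma}

Let $M=2\lfloor1/(8\epsilon)\rfloor$ and $\Delta=1/M$, so that $4\epsilon\le\Delta\le\min\{8\epsilon,1/4\}$. Consider a matrix $U\in\{0,1\}^{M\times n}$ in which the columns in a hidden set $W$ contain $M/2-1$ ones, and all other columns contain $M/2$ ones. We draw independent uniform indices $u_{t,j}\in[M]$, and set $x_t(j)=U(u_{t,j},j)$. The $x_t(j)$ are then independent Bernoulli variables, with mean $1/2-\Delta$ for $j\in W$ and mean $1/2$ otherwise. A query to $x$ costs $O(1)$ queries to $U$.

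{\bf Part 1.} Run the learner on $\ell=x$, and let $\hat\jmath$ be its play in a uniformly random round. Suppose that $W=\{j\}$. Since $j_t$ is independent of $x_t$, the expected regret is at least $\Delta T\,\bbP(\hat\jmath\ne j)$. Hence, $\bbP(\hat\jmath=j)\ge3/4$.

When $W=\emptyset$, the law of $\hat\jmath$ does not depend on $U$. Let $S$ consist of its $\lfloor n/2\rfloor$ least likely values, so that $\bbP(\hat\jmath\in S)\le1/2$. Stopping the learner after $100Q$ queries changes these probabilities by at most $1/100$.

A constant number of runs therefore distinguishes the matrices with $W=\emptyset$ from those with $W=\{j\}$ for some $j\in S$, using $O(Q)$ queries. Lemma \ref{lem:adv} applies with $a=|S|M/2$ and $b=M/2+1$, and gives $Q=\Omega(M\sqrt n)=\Omega(\sqrt n/\epsilon)$.

{\bf Part 2.} When $W=\emptyset$, some expert $j\in S$ has at most $Q/|S|\le3Q/n$ of its losses read in expectation. The relative entropy from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2-\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By the chain rule, the relative entropy between the learner's transcripts under $W=\emptyset$ and under $W=\{j\}$ is at most $12\Delta^2Q/n$. The probability of $\hat\jmath=j$ differs by at least $1/4$ between these two cases, so Pinsker's inequality gives $Q=\Omega(n/\Delta^2)=\Omega(n/\epsilon^2)$.

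{\bf Part 3.} Let $|W|\in\{2T,2T+1\}$, and let the adversary penalize every expert that has already been played:
\begin{equation}
 \ell_t(j)=\begin{cases}1&\text{if }j\in\{j_1,\dotsc,j_{t-1}\},\\ x_t(j)&\text{otherwise}.\end{cases}
\end{equation}
The past plays are classical, so a query to $\ell$ still costs $O(1)$ queries to $U$.

Write $\mu=T(1/2-\Delta)$. At least half of the members of $W$ are never played. Bounding the smallest total loss by the average over these members, we obtain
\begin{equation}
 \bbE\Big[\min_jL_{[T]}(j)\Big]\le\mu+\frac2{|W|}\sum_{j\in W}\bbE\Big|\sum_tx_t(j)-\mu\Big|\le\mu+\sqrt T\le\mu+\epsilon T .
\end{equation}
Let $F$ be the number of distinct members of $W$ that are played. The conditional expected loss in a round is $1/2-\Delta$ if the learner plays a new member of $W$, and is at least $1/2$ otherwise. The regret guarantee therefore gives $T/2-\Delta\bbE[F]\le\mu+2\epsilon T$, and hence $\bbE[F]\ge T/2$.

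Now permute the columns uniformly at random before the run. By symmetry, each member of $W$ is played with probability at least $T/(2|W|)\ge1/6$. Each other column is played with probability at most $T/(n-|W|)\le1/12$. Thus, $O(\log n)$ independent runs determine $W$ with probability at least $9/10$. By Markov's inequality, stopping after $O(Q\log n)$ queries in total leaves a bounded-error algorithm that distinguishes $|W|=2T$ from $|W|=2T+1$.

Lemma \ref{lem:adv} applies with $a=(n-2T)M/2$ and $b=(2T+1)(M/2+1)$. It gives $Q\log n=\Omega(M\sqrt{nT})$, as claimed. \qed

\end{document}
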